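# The Exact Competitive Ratio of Probabilistic Client Sampling and Power Allocation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless Federated Learning (FL) with unbiased aggregation, every client needs a positive sampling probability in every round, yet its power budget must last for the whole training run. We ask how much the server loses by not knowing the future channels and gradient norms, or even their distribution. For the joint sampling and power allocation problem of Xu, Liang, Boudreau, and Sokun, with i.i.d. or randomly ordered states and hard budgets, we determine the optimal competitive ratio for every horizon. Its limit is $\frac19 e^{4-2\pi/(3\sqrt3)}\approx1.810$, regardless of the number of clients and without any bound on the gradients or the fading. If only the sampling or only the power is controlled, the limit is $e^2\approx7.389$. When each budget covers $k$ full-power transmissions, the optimal ratio is $1+\Theta(1/\sqrt k)$, even if the realized consumption must never exceed the budget.**

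## I. Introduction

In wireless Federated Learning (FL), a server trains a model using updates that clients send over fading channels. To save time and power, it can sample each client with some probability $q$ and weight the received update by $1/q$. This keeps the aggregate unbiased, at the price of a term proportional to $1/q$ in the convergence bound. A client therefore cannot be switched off when its power budget runs low.

Perazzone et al. [2], [3] balanced this term against the communication time under long-term power constraints. Xu et al. [1] added data ratios, time-varying gradient norms, and a limit on the expected number of sampled clients. Their PCSPA algorithm uses Lyapunov optimization [4] and needs no statistical knowledge. However, its optimality gap is additive, and both that gap and the power constraints are guaranteed only over an infinite horizon. Finite-horizon Lyapunov analyses of related FL problems allow the budget to be exceeded [5], [6]. The distinction matters, since the budget in the experiments of [1] amounts to only ten full-power transmissions per client.

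General methods for online allocation do not fill this gap. The ratio $1-O(\sqrt{\log d/k})$ of [7], for capacity $k$ and column sparsity $d$, concerns packing programs in which a request can be discarded. The regret bounds of [8], [9] need bounded or Lipschitz objectives. In cost minimization, a constant ratio can fail to exist even for known distributions [10]. Prophet inequalities for concave objectives and a single divisible budget were studied in [11]. The closest work on unbiased sampling is [12], which obtained a constant ratio for buying data from strategic individuals in random order. However, it has one budget, enforced only in expectation, and no power control.

We ask for the smallest factor by which an online server must lose to one that knows the entire run in advance. Our contributions are as follows:

- We propose Prefix Re-Solving with Throttling (PRST), which attains the ratios in Table I for any number of clients and any budgets.
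- We prove matching lower bounds for every horizon. They hold already for one client with i.i.d. states.
- For budgets of at least $k\ge1$ full-power transmissions, we obtain the ratio $(1+1/\sqrt k)(1+4/\sqrt k)$ against the stationary optimum, with no budget violation. The order $1/\sqrt k$ is optimal even if the distribution is known.

**Table I. Optimal competitive ratios as the horizon grows.** Each row is measured against the offline optimum with the same controls.

| Control | Mean budget | Hard budget |
|---|---|---|
| Sampling and power | $(4/3)^{4/3}\approx1.468$ | $\frac19e^{4-2\pi/(3\sqrt3)}\approx1.810$ |
| Sampling only, or power only | $4$ | $e^2\approx7.389$ |

We borrow three ideas. Re-solving on the observed prefix and analyzing the arrivals backward are due to Kesselheim et al. [7], [13]. The use of Ramsey's theorem to reduce values to ranks follows [14], [15]. The resulting rank game, in which fractions of a capital are staked on successive records, is a variant of the investment model of Bruss and Ferguson [16]. What is new is that this game gives the exact value of the coupled multi-client problem, with an exponent that power control lowers from $1$ to $1/3$.

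Section II states the problem. Section III presents PRST and its guarantees, Section IV proves the lower bounds, and Section V concludes.

## II. FL with Finite-Horizon Power Budgets

There are $N$ clients and a known number $T$ of rounds. In round $t$, client $n$ is assigned a sampling probability $q_t^n$ and a power $P_t^n\le P_{\max}$. Its cost in [1] is

$$\frac{p_n(G_t^n)^2}{q_t^n}+\frac{\lambda q_t^nM}{B\log_2(1+h_t^nP_t^n/N_0)}.$$

Here $p_n$ is the data ratio, $G_t^n$ the gradient statistic, $h_t^n$ the channel gain, $M$ the model size, $B$ the bandwidth, $N_0$ the noise power, and $\lambda>0$ a weight.

We measure power in units of $P_{\max}$ and divide the cost by $\lambda M\ln2/B$. The cost becomes

$$c_t^n=\frac{A_t^n}{q_t^n}+\frac{q_t^n}{\ln(1+g_t^nP_t^n)},\qquad q_t^n,P_t^n\in(0,1],\tag{1}$$

where $A_t^n$ is proportional to $p_n(G_t^n)^2$ and $g_t^n=h_t^nP_{\max}/N_0$. We assume $A_t^n,g_t^n>0$, so a zero probability or power would have infinite cost. The *state* of round $t$ is $\omega_t=(A_t^n,g_t^n)_{n=1}^N$. Every round must satisfy

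$$\sum_{n=1}^Nq_t^n\le m.\tag{2}$$

An average power limit $\bar P_n$ gives client $n$ the budget $k_n=T\bar P_n/P_{\max}$. Let $k=\min_nk_n$, and let $a_t^n$ indicate that client $n$ is sampled in round $t$. We consider three forms of the constraint:

$$\underbrace{\mathbb E\sum_tq_t^nP_t^n\le k_n}_{\text{mean budget}},\qquad\underbrace{\sum_tq_t^nP_t^n\le k_n}_{\text{hard budget}},\qquad\underbrace{\sum_ta_t^nP_t^n\le k_n}_{\text{battery}}.\tag{3}$$

The last two must hold on every run. The hard budget is the finite-horizon form of constraint (13) in [1].

Under *joint control*, the server chooses both $q_t^n$ and $P_t^n$. Under *sampling only* or *power only*, the other variable is a given feasible constant for each client. We consider the battery constraint only under joint control and for $k\ge1$.

An online algorithm may be randomized, and it decides round $t$ after seeing $\omega_1,\ldots,\omega_t$. Its total cost is $\mathrm{ALG}=\sum_{t,n}c_t^n$. Let $\mathrm{OPT}$ be the least total cost under (2) and the hard budgets when all states are known. An algorithm is *$C$-competitive* if it meets its constraints and satisfies $\mathbb E[\mathrm{ALG}]\le C\,\mathbb E[\mathrm{OPT}]$ under every state distribution allowed by the following assumption.

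**Assumption 1** (Exchangeable states). *The states are not affected by the decisions or the sampling outcomes, and their joint distribution is invariant under permutations of the rounds.*

**Remark 1.** This covers any fixed list of states in random order. It also covers i.i.d. states, the setting of [4, Theorem 4.8] on which the guarantee of PCSPA rests. Different clients may be arbitrarily dependent.

Our basic operation is to *throttle* a decision $(q,P)$ by a factor $\alpha\in(0,1]$, as follows.

| Case | Throttled decision | Exponent $\rho$ |
|---|---|---|
| Joint control | $(\alpha^{1/3}q,\ \alpha^{2/3}P)$ | $1/3$ |
| Sampling only | $(\alpha q,\ P)$ | $1$ |
| Power only | $(q,\ \alpha P)$ | $1$ |
| Joint control with a battery | $(\alpha^{1/2}q,\ \alpha P)$ | $1/2$ |

**Lemma 1.** *Throttling preserves (2) and multiplies the cost by at most $\alpha^{-\rho}$. In the first three cases, it multiplies $qP$ by $\alpha$.*

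*Proof.* By concavity, $\ln(1+s'x)\ge s'\ln(1+x)$ for $s'\in(0,1]$. Scaling $q$ by $s\le1$ and $P$ by $s'$ thus multiplies the two terms of (1) by at most $1/s$ and $s/s'$. Substituting each row gives the claims. □

## III. Online Client Sampling and Power Allocation

### A. Prefix Problems

Fix deterministic numbers $\beta_t^n>0$. In round $t$, the server solves the offline problem on the states seen so far:

$$\mathbf P(t):\quad\text{minimize }\sum_{s\le t}\sum_nc_s^n\quad\text{subject to (2) for }s\le t,\quad\sum_{s\le t}q_s^nP_s^n\le\beta_t^n\ \ \forall n.$$

In the variables $q$ and $u=qP$, the constraints are linear. Each cost term is $A/q+q\,\tau(u/q)$, where $\tau(P)=1/\ln(1+gP)$ is strictly convex. The first summand is strictly convex in $q$. The second is a perspective function, so it is jointly convex, and it is strictly convex in $u$ for fixed $q$. Hence $\mathbf P(t)$ is a strictly convex program.

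The cost diverges when any $q$ or $P$ tends to zero, so a minimizer exists. It is unique, and therefore permuting the states permutes the solution.

Let $F_t$ be the optimal value. We call the round-$t$ part $(\hat q_t^n,\hat P_t^n)$ of the solution the *tentative decision*. Let $\hat c_t^n$ be its cost and $\hat u_t^n=\hat q_t^n\hat P_t^n$. Let $\xi_t^n$ be independent uniform variables on $[0,1]$, which will be used for sampling.

**Lemma 2.** *Under Assumption 1,*

$$\mathbb E\sum_n\hat c_t^n=\frac{\mathbb E[F_t]}t,\qquad\mathbb E[\hat u_t^n]\le\frac{\beta_t^n}t.\tag{4}$$

*Furthermore, fix $n$. For $s<t$, let $Y_s\ge0$ be a function of $(\hat q_s^n,\hat P_s^n,\xi_s^n)$ whose mean over $\xi_s^n$ is at most $1+d_s\hat u_s^n$, where $d_s\ge0$ is a constant. Then*

$$\mathbb E\Big[\hat c_t^n\prod_{s<t}Y_s\Big]\le\mathbb E[\hat c_t^n]\prod_{s<t}\Big(1+\frac{d_s\beta_s^n}s\Big).\tag{5}$$

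*Proof.* Let $\mathcal G_s$ be generated by the unordered multiset $\{\omega_1,\ldots,\omega_s\}$ and by all states and uniform variables of later rounds. Given $\mathcal G_s$, the solution of $\mathbf P(s)$ is determined up to order, and $\omega_s$ is a uniform draw from the multiset. Thus

$$\mathbb E\Big[\sum_n\hat c_s^n\,\Big|\,\mathcal G_s\Big]=\frac{F_s}s,\qquad\mathbb E[\hat u_s^n\mid\mathcal G_s]\le\frac{\beta_s^n}s.$$

This proves (4) and gives $\mathbb E[Y_s\mid\mathcal G_s]\le1+d_s\beta_s^n/s$. For $s<t$, the variables $Y_{s+1},\ldots,Y_{t-1}$ and $\hat c_t^n$ are $\mathcal G_s$-measurable. Conditioning on $\mathcal G_1,\ldots,\mathcal G_{t-1}$ in turn removes one factor at a time and proves (5). □

### B. Spending Schedule

Write $r=1+\rho$. Set $\theta_T=1$ and $V_T=1/T$. For $t<T$, let $\theta_t$ attain the minimum in

$$V_t=\min_{0<\theta<1}\left\{\frac{\theta^{-\rho}}T+\Big(1-\frac1t+\frac{(1-\theta)^{-\rho}}t\Big)V_{t+1}\right\}.\tag{6}$$

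Define $C_T(\rho)=V_1$. Unrolling (6) gives

$$C_T(\rho)=\frac1T\sum_{t=1}^T\theta_t^{-\rho}\prod_{s<t}\Big(1+\frac{(1-\theta_s)^{-\rho}-1}s\Big).\tag{7}$$

**Lemma 3.** *We have $C_T(\rho)\le C(\rho)$ and $\lim_{T\to\infty}C_T(\rho)=C(\rho)$, where*

$$C(\rho)=\exp\Big((1+\rho)\int_0^1\frac{1-v^\rho}{1-v}\,dv\Big).$$

*In particular, $C(1)=e^2$, $C(1/2)=e^3/8$, and $C(1/3)=\frac19e^{4-2\pi/(3\sqrt3)}$.*

*Proof.* Put $z_T=0$, $z_t=TV_{t+1}/t$ for $t<T$, and $\gamma(z)=(1+z^{1/r})^r$. Differentiating in (6) gives $\theta_t=1/(1+z_t^{1/r})$ and $TV_t=(t-1)z_t+\gamma(z_t)$. Hence

$$z_{t-1}=z_t+\frac{\gamma(z_t)}{t-1}\quad(t\ge2),\qquad C_T(\rho)=\frac{\gamma(z_1)}T.\tag{8}$$

The derivative $\gamma'(z)=(1+z^{-1/r})^\rho$ decreases to $1$. Let $\Phi(z)=\int_0^zds/\gamma(s)$ and $v(s)=s^{1/r}/(1+s^{1/r})$. Since $\gamma=(1-v)^{-r}$ and $\gamma'=v^{-\rho}$, a change of variables gives

$$\ln\gamma(z)-\Phi(z)=r\int_0^{v(z)}\frac{1-v^\rho}{1-v}\,dv.$$

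This increases to $\ln C(\rho)$ as $z\to\infty$. Now define $\epsilon_t=\ln\frac t{t-1}-[\Phi(z_{t-1})-\Phi(z_t)]$, so that

$$\ln C_T(\rho)=\ln\gamma(z_1)-\Phi(z_1)-\sum_{t=2}^T\epsilon_t.\tag{9}$$

We have $\gamma(z_t+w)\ge\gamma(z_t)+w$. Integrating the reciprocals over $0\le w\le\gamma(z_t)/(t-1)$ shows that $\epsilon_t\ge0$, which proves the upper bound.

For the limit, fix $t$. By (8), $z_t\ge\sum_{j=t}^{T-1}1/j\to\infty$ as $T\to\infty$. Concavity gives $\gamma(z_t+w)\le\gamma'(z_t)(\gamma(z_t)+w)$. For $t\ge2$, it follows that

$$\epsilon_t\le\Big(1-\frac1{\gamma'(z_t)}\Big)\ln\frac t{t-1}\to0.$$

Also, subadditivity of $z^{1/r}$ and (8) give $\gamma(z_{t-1})\le\gamma(z_t)(1+(t-1)^{-1/r})^r$. Therefore

$$\epsilon_t\le\frac{1-(1+(t-1)^{-1/r})^{-r}}{t-1}\le r(t-1)^{-1-1/r}.$$

This bound is summable and independent of $T$. By dominated convergence, the sum in (9) tends to zero, proving the limit.

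For $\rho=1$, $1/2$, and $1/3$, the integral defining $C(\rho)$ equals $1$, $2-2\ln2$, and $\int_0^1\frac{3s^2\,ds}{1+s+s^2}=3-\frac32\ln3-\frac\pi{2\sqrt3}$, respectively. □

### C. PRST Algorithm

PRST throttles each tentative decision according to the client's earlier *charges*, defined by

$$X_t^n=\begin{cases}\hat u_t^n,&\text{for a mean or hard budget},\\ \hat P_t^n\,\mathbf 1\{\xi_t^n\le\hat q_t^n\},&\text{for a battery}.\end{cases}$$

---

**Algorithm 1: Prefix Re-Solving with Throttling (PRST)**

**Input:** horizon $T$, limit $m$, prefix budgets $\{\beta_t^n\}$, a rule for $\{\alpha_t^n\}$.
**Output:** $\{q_t^n,P_t^n,a_t^n\}$.

**for** each round $t=1,\ldots,T$ **do**

1. Observe $\omega_t$ and solve $\mathbf P(t)$.
2. For each client, compute $\alpha_t^n\in(0,1]$ from its earlier charges.
3. Throttle $(\hat q_t^n,\hat P_t^n)$ by $\alpha_t^n$ to obtain $(q_t^n,P_t^n)$.
4. Set $a_t^n=\mathbf 1\{\xi_t^n\le q_t^n\}$ and record $X_t^n$.
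5. Aggregate the updates with weights $p_na_t^n/q_t^n$.

**end for**

---

In every case, $X_t^n\in[0,1]$ has mean $\hat u_t^n$ over $\xi_t^n$, and round $t$ adds at most $\alpha_t^nX_t^n$ to the relevant sum in (3). By Lemma 1, constraint (2) holds and

$$c_t^n\le(\alpha_t^n)^{-\rho}\,\hat c_t^n.\tag{10}$$

Each $q_t^n$ is positive and is the sampling probability conditional on the past. The aggregation is therefore unbiased, as in [1].

**Theorem 1.** *Under Assumption 1, PRST with $\beta_t^n=k_n$ and suitable throttling factors achieves the following competitive ratios:*

*(a) $C_T(\rho)$ for hard budgets, with $\rho=1/3$ under joint control and $\rho=1$ otherwise;*

*(b) $D_T(\rho)=\frac1T\big(\sum_{t=1}^Tt^{-\rho/r}\big)^r$ for mean budgets, with the same $\rho$, where $D_T(\rho)\le r^r$ and $D_T(\rho)\to r^r$;*

*(c) $C_T(1/2)\le e^3/8$ for batteries.*

*Proof.* The first $t$ rounds of the full offline solution are feasible for $\mathbf P(t)$. By exchangeability, their expected cost is $(t/T)\mathbb E[\mathrm{OPT}]$. Hence (4) gives

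$$\mathbb E\sum_n\hat c_t^n\le\mathbb E[\mathrm{OPT}]/T.\tag{11}$$

For (a) and (c), choose

$$\alpha_t^n=\theta_tb_t^n,\qquad b_t^n=\prod_{s<t}\Big(1-\frac{\theta_sX_s^n}{k_n}\Big).$$

We have $X_s^n\le k_n$, by feasibility for $\mathbf P(s)$ in (a) and by $k_n\ge1$ in (c). Since $\theta_s<1$ for $s<T$, all $\alpha_t^n$ are positive. Moreover, $\alpha_t^nX_t^n=k_n(b_t^n-b_{t+1}^n)$ sums to at most $k_n$, so the budget holds on every run.

Let $Y_s=(1-\theta_sX_s^n/k_n)^{-\rho}$. By convexity,

$$Y_s\le1+\big((1-\theta_s)^{-\rho}-1\big)X_s^n/k_n.$$

Thus (5) and (10) yield

$$\mathbb E[c_t^n]\le\mathbb E[\hat c_t^n]\,\theta_t^{-\rho}\prod_{s<t}\Big(1+\frac{(1-\theta_s)^{-\rho}-1}s\Big).$$

Summing over $n$ and $t$ and applying (11) and (7) proves (a) and (c).

For (b), let $S=\sum_{t\le T}t^{-\rho/r}$. Then $T^{1/r}\le S\le rT^{1/r}$ and $S/T^{1/r}\to r$. Choose $\alpha_t^n=t^{1/r}/S\le1$. By (4), the expected consumption is at most $k_n\sum_t\alpha_t^n/t=k_n$. By (10) and (11), the ratio is at most $\frac1T\sum_t(\alpha_t^n)^{-\rho}=S^r/T$. □

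### D. Large Budgets

For i.i.d. states, we can also compare with the benchmark of Lyapunov optimization. A *stationary policy* maps the current state to a possibly random decision satisfying (2). Let $y^*$ be the infimum of the expected per-round cost over such policies with $\mathbb E[q^nP^n]\le k_n/T$ for all $n$.

We have $Ty^*\le\mathbb E[\mathrm{OPT}]$. Indeed, one admissible stationary policy draws $T-1$ further states and plays the offline decision for the current one.

**Theorem 2.** *Consider joint control with i.i.d. states and $k\ge1$. For either hard budgets or batteries, PRST with $\beta_t^n=k_nt/T$ and suitable throttling factors achieves, without knowing the distribution,*

$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac1{\sqrt k}\Big)\Big(1+\frac4{\sqrt k}\Big)Ty^*.$$

*Proof.* We first bound $\mathbb E[F_t]$. Run an admissible stationary policy independently in rounds $1,\ldots,t$. Fix a client, write $\beta=\beta_t^n$, and let $U$ be the sum of its consumptions $u_s=q_sP_s\in[0,1]$. Throttle all its decisions by $\min\{1,\beta/U\}$, using the rule with exponent $1/3$. Doing so for each client gives a feasible point of $\mathbf P(t)$.

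The cost of round $s$ grows by a factor of at most $\max\{1,(1+U')/\beta\}^{1/3}$, where $U'=U-u_s$ is independent of round $s$. Both the mean and the variance of $U'$ are at most $\beta$. Hence $\mathbb E(U'-\beta)_+\le\frac12\mathbb E|U'-\mathbb EU'|\le\sqrt\beta/2$, and

$$\mathbb E\max\Big\{1,\frac{1+U'}\beta\Big\}\le1+\frac1\beta+\frac1{2\sqrt\beta}\le\Big(1+\frac1{2\sqrt\beta}\Big)^3.$$

Applying Jensen's inequality and (4), and taking the infimum over policies, we obtain

$$\mathbb E\sum_n\hat c_t^n\le\Big(1+\frac12\sqrt{\frac T{kt}}\Big)y^*.\tag{12}$$

Next, fix $n$, let $\mu=1/\sqrt{k_n}$ and $S_t=\sum_{s<t}X_s^n$, and choose

$$\alpha_t^n=\varphi(S_t+1),\qquad\varphi(x)=\min\{1,e^{-\mu(x-k_n)-1}\}.$$

Since $\varphi$ is nonincreasing and $X_t^n\le1$, we have $\sum_t\alpha_t^nX_t^n\le\int_0^\infty\varphi(x)\,dx=k_n$. The budget therefore holds on every run.

Since $\rho\le1/2$ and $\max\{1,e^{x/2}\}\le1+e^x/4$,

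$$(\alpha_t^n)^{-\rho}\le1+\tfrac14\exp\big(\mu S_t+2-\sqrt{k_n}\big).$$

Apply (5) to $Y_s=e^{\mu X_s^n}\le1+(e^\mu-1)X_s^n$. Because $e^\mu-1\le\mu+(e-2)\mu^2$ for $\mu\le1$, the product in (5) is at most $\exp(\sqrt{k_n}(t-1)/T+e-2)$. Using $e^e<16$ and $k_n\ge k$, we get

$$\mathbb E[c_t^n]\le\big(1+4e^{-\sqrt k\,(T-t+1)/T}\big)\mathbb E[\hat c_t^n].\tag{13}$$

The factor in (12) decreases in $t$ and has average at most $1+1/\sqrt k$. The factor in (13) increases in $t$ and has average at most $1+4/\sqrt k$. By Chebyshev's sum inequality, the average of their product is at most the product of their averages. □

## IV. Matching Lower Bounds

### A. Hard Instances

We take $N=m=1$ and fix any uncontrolled variable at $1$. Throughout this section, $\rho=1/3$ under joint control, including with a battery, and $\rho=1$ otherwise.

**Lemma 4.** *For each level $x>0$, there is a state in which every decision costs at least $x(qP)^{-\rho}$. In this state, for each $u\in(0,1]$, some decision with $qP=u$ costs at most $xu^{-\rho}+2$.*

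*Proof.* We use $1/y\le1/\ln(1+y)\le1/y+1$. For joint control, take $(A,g)=(2x/3,3/x)$. By the AM–GM inequality, the cost is at least

$$\frac x3\Big(\frac1q+\frac1q+\frac qP\Big)\ge x(qP)^{-1/3}.$$

The choice $(q,P)=(u^{1/3},u^{2/3})$ gives the upper bound. For sampling only, take $(A,g)=(x,e-1)$. For power only, take $(A,g)=(1,1/x)$. □

Given an algorithm, let $u_t(x_1,\ldots,x_t)\in[0,1]$ be the mean of $q_tP_t$ over its internal randomness and the sampling outcomes, when the states have levels $x_1,\ldots,x_t$. By Lemma 4 and Jensen's inequality,

$$\mathbb E[\mathrm{ALG}\mid x_1,\ldots,x_T]\ge\sum_tx_tu_t^{-\rho}.\tag{14}$$

Since $a_tP_t$ and $q_tP_t$ have the same mean, a hard budget or a battery implies $\sum_tu_t\le k$ for every possible sequence of levels.

### B. Unknown Distribution

**Theorem 3.** *Let $k=1$, $T\ge1$, and $\varepsilon>0$. For every online algorithm obeying a hard budget or a battery, there is a finitely supported i.i.d. state distribution with*

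$$\mathbb E[\mathrm{ALG}]\ge(C_T(\rho)-\varepsilon)\,\mathbb E[\mathrm{OPT}].$$

*For mean budgets, the same holds with $D_T(\rho)$. Hence the ratios in Theorem 1(a) and (b) are optimal for every $T$.*

*Proof.* We first reduce levels to ranks. Fix $\delta>0$. For each $t\le T$, color each $t$-element set of positive integers by the values of $\lfloor u_t/\delta\rfloor$ on its $t!$ orderings. Ramsey's theorem states that any finite coloring of the $t$-subsets of an infinite set is constant on the $t$-subsets of some infinite subset. Applying it for $t=1,\ldots,T$ in turn gives an infinite set $\Lambda$ with the following property. For distinct levels in $\Lambda$, the number

$$v_t=\delta\big(\lfloor u_t/\delta\rfloor+1\big)\in(u_t,u_t+\delta]$$

depends only on the relative order of $x_1,\ldots,x_t$.

Let $\sigma$ be the position of the maximum in a uniformly random ordering of $T$ distinct levels, and put $W=\mathbb E[v_\sigma^{-\rho}]$.

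Next, draw the levels i.i.d. and uniformly from $L>T$ elements of $\Lambda$, namely its $L-1$ smallest elements and one large element $R$. The draws are distinct with probability $\eta_L=\prod_{j<T}(1-j/L)$. Given this event, they contain $R$ with probability $T/L$, and their order is uniform and independent of their set. By (14),

$$\mathbb E[\mathrm{ALG}]\ge R\,\eta_L\,(T/L)\,W.$$

Let $J$ count the occurrences of $R$. An offline solution can split all but an arbitrarily small part of the budget equally among these rounds. By Lemma 4,

$$\limsup_{R\to\infty}\frac{\mathbb E[\mathrm{OPT}]}R\le\mathbb E[J^r]\le\mathbb E[J^2]\le\frac TL\Big(1+\frac TL\Big).$$

Letting $R\to\infty$ and then $L\to\infty$ shows that the algorithm's worst-case ratio is at least $W$.

It remains to bound $W$. Call round $t$ a *record* if its level exceeds all earlier ones. In a uniform ordering, the successive relative ranks are independent. Round $t$ is a record with probability $1/t$, and no later record occurs with probability $t/T$. Thus

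$$W=\mathbb E\sum_t\frac tT\,\mathbf 1\{t\text{ is a record}\}\,v_t^{-\rho}.\tag{15}$$

Under a hard budget or a battery, $\sum_tv_t\le1+T\delta$ for every ordering. Condition on the first $t-1$ relative ranks, and let $b=1+T\delta-\sum_{s<t}v_s$. We claim that the terms of (15) from round $t$ onward have conditional mean at least $V_tb^{-\rho}$.

For $t=T$, this follows from $v_T\le b$. For $t<T$, write $\theta b$ for the value of $v_t$ if round $t$ is a record. By backward induction, the conditional mean is at least

$$\frac1t\Big[\frac tT(\theta b)^{-\rho}+V_{t+1}\big((1-\theta)b\big)^{-\rho}\Big]+\Big(1-\frac1t\Big)V_{t+1}b^{-\rho}.$$

By (6), this is at least $V_tb^{-\rho}$. Hence $W\ge C_T(\rho)(1+T\delta)^{-\rho}$.

Under a mean budget, feasibility for the distributions above gives $\eta_L(\mathbb E\sum_tv_t-T\delta)\le1$ for every $L$, with the expectation over a uniform ordering. Let $\bar v_t$ be the mean of $v_t$ given that $t$ is a record. Letting $L\to\infty$ gives $\sum_t\bar v_t/t\le1+T\delta$. By (15) and the inequalities of Jensen and Hölder,

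$$W\ge\frac1T\sum_t\bar v_t^{-\rho}\ge\frac{\big(\sum_tt^{-\rho/r}\big)^r}{T\big(\sum_t\bar v_t/t\big)^\rho}\ge\frac{D_T(\rho)}{(1+T\delta)^\rho}.$$

Letting $\delta\to0$ completes both cases. □

### C. Known Distribution and Large Budgets

**Theorem 4.** *There are absolute constants $\kappa,k_0>0$ such that the following holds under joint control. For all $k\ge k_0$ and $T\ge2k$, there is a two-point i.i.d. state distribution for which every online algorithm obeying a hard budget or a battery has*

$$\mathbb E[\mathrm{ALG}]\ge(1+\kappa/\sqrt k)\,\mathbb E[\mathrm{OPT}],$$

*even if it knows the distribution.*

*Proof.* Let $\delta=\sqrt k/T$. A round is *heavy*, with $x_t=1$, with probability $k/T$. Otherwise it is *light*, with $x_t=\delta^r$. We use the states of levels $2Tx_t$. Let $O$ be the minimum of $\sum_tx_tu_t^{-\rho}$ over $u_t\in(0,1]$ with $\sum_tu_t\le k$. By (14) and Lemma 4,

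$$\frac{\mathbb E[\mathrm{ALG}]}{2T}\ge\mathbb E\sum_tx_tu_t^{-\rho},\qquad\frac{\mathrm{OPT}}{2T}\le O+1.\tag{16}$$

Let $K$ count the heavy rounds. Allocating $k/(2\max\{K,k\})$ to each heavy round and $k/(2T)$ to each light round gives

$$\mathbb E[O]\le\mathbb E[2K(1+K/k)]+2\sqrt k\le8k.\tag{17}$$

Let $\nu$ solve $K\min\{1,\nu\}+(T-K)\min\{1,\delta\nu\}=k$. Since $k<T$, we have $\delta\nu<1$. Moreover, $K\ge k$ implies $\nu\le1$, and $K\le k-2\sqrt k$ implies $\nu\ge2$.

Consider the allocation of $\min\{1,\nu\}$ to heavy rounds and $\delta\nu$ to light rounds. It exhausts the budget and minimizes each Lagrangian term $x_tu^{-\rho}+\rho\nu^{-r}u$ over $(0,1]$, so it attains $O$. Comparing these terms with those of the algorithm gives

$$\sum_tx_tu_t^{-\rho}-O\ge\delta\sum_{t\text{ light}}\Psi(u_t/\delta,\nu),\tag{18}$$

where $\Psi(w,\nu)=w^{-\rho}+\rho w\nu^{-r}-r\nu^{-\rho}$ is the Bregman divergence of $w^{-\rho}$. It is nonnegative and grows as either argument moves away from the other. Thus $\Psi(w,\nu)\ge\Psi_0$ for an absolute constant $\Psi_0>0$ whenever

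$$w\ge\tfrac32\text{ and }\nu\le1,\qquad\text{or}\qquad w\le\tfrac32\text{ and }\nu\ge2.\tag{19}$$

Fix $t\le T/2$. By independence and Chebyshev's inequality, with probability at least $1/4$, round $t$ is light and the number of earlier heavy rounds is within $\sqrt k$ of its mean. Condition on any such history, which determines $u_t$.

The number of later heavy rounds is binomial with variance at least $k/4$. By the Berry–Esseen theorem, its standardized distribution function is within $O(1/\sqrt k)$ of the normal one. So for $k\ge k_0$, it deviates from its mean by at least $3\sqrt k$ in each direction with probability at least an absolute constant $\kappa_0>0$.

An upward deviation gives $K\ge k$, and a downward one gives $K\le k-2\sqrt k$. Whatever the value of $w=u_t/\delta$, one of these events implies (19). The expectation of (18) is therefore at least

$$\lfloor T/2\rfloor\,\delta\,\kappa_0\Psi_0/4\ge\kappa_0\Psi_0\sqrt k/12.$$

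Combining this with (16) and (17), and enlarging $k_0$ if necessary, proves the theorem. □

## V. Conclusion

We determined the optimal competitive ratio of probabilistic client sampling and power allocation for every horizon, under both hard and mean budgets. With hard budgets, joint control lowers the limiting ratio from $e^2$ to about $1.810$, because a shortfall can be shared between sampling less often and transmitting at lower power. With budgets of $k$ full-power transmissions, the optimal ratio is $1+\Theta(1/\sqrt k)$.

These results concern the objective and the power accounting of [1], with exogenous states. If the gradient norms drift or depend on earlier sampling, PRST still respects hard budgets and batteries and remains unbiased, but we do not prove the ratios in that case. Its per-round convex program also grows with $t$, unlike that of PCSPA. Finally, for batteries with $k=1$, we have placed the limiting ratio between $C(1/3)\approx1.810$ and $e^3/8\approx2.511$, and its exact value remains open.
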